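# Low Influence in Classification Forces a Checklist

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor measures the influence of each feature on an unknown binary classifier, and finds the values nearly as low as its acceptance rate permits. What can she conclude? We show that, for independent features and the influence measure of Datta, Datta, Procaccia and Zick, the classifier must be close to a *checklist*: a rule that tests every feature separately, and gives one of its labels exactly when all tests are passed. Our bound on the distance does not depend on the number of features or states, and is optimal up to a constant factor. As an application, we obtain a stability theorem for the dense Kleitman–West problem.

## 1 Introduction

Influence measures allow an outsider to audit a classifier without reading its code. Datta et al. [2015] derive one such measure, $\chi$, from axioms. After normalization, $\chi_i$ is the probability that redrawing feature $i$ changes the label. They suggest that low influence of certain features can serve as evidence of fairness.

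Suppose that a regulator follows this suggestion, and requires every influence to be below one percent. A lender who accepts half of all applicants, and observes 69 independent continuous features, can comply as follows. It blacklists a $1-2^{-1/69}$ fraction of the states of each feature, and accepts those who appear on no blacklist. Every influence is then $1-2^{-1/69}<0.01$. Yet an applicant with a blacklisted address has no chance, whatever her other merits. One would hope that some gentler rule does about as well in the audit. This leads to our question: *what does a classifier look like if its influences are nearly as low as possible?*

**Our Contribution:** Let $\alpha\ge 1/2$ be the mass of the larger class, and define the *deficit*
$$D=\ln\alpha-\sum_{i=1}^n\ln\Big(1-\frac{\chi_i}{2\alpha}\Big).$$
Let $d$ be the distance to the checklists that at least half of the population passes. Let $\eta\ge d$ be the distance to the balanced classifiers that read a single feature. Our main result (Section 2) is that
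$$D\ \ge\ c\cdot d\cdot\eta$$
for an absolute constant $c>0$. Thus $d=O(\sqrt D)$ always, and $d=O(D)$ away from balanced single-feature rules. The bound is tight, up to the constant, at every pair of scales $d\le\eta$.

In a case study (Section 3), we describe the classifiers that nearly minimize the largest influence, and deduce that nearly optimal dense cuts of Johnson graphs are close to cliques. We then show that $D$ is, within a factor of two, the total influence that a classifier could shed without raising any influence or changing its acceptance rate. We also determine all attainable influence vectors (Section 4).

### 1.1 Related Work

Subsequent work on $\chi$ proposes other measures and axioms [Datta et al., 2016; Sliwinski et al., 2019]. We keep the measure fixed, and ask what its values reveal.

In the analysis of Boolean functions, $\chi_i/2$ is known as variance influence. On unbiased bits, a balanced function has a variable of influence $\Omega(\log n/n)$ [Kahn et al., 1988]. With many states, product sets reduce this to order $1/n$; see Keller [2011]. Alon and Edelman [2010] and Klein et al. [2015] study which influence vectors can occur for binary features.

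Most stability theorems for influences concern their *sum*. This includes the theorem of Friedgut et al. [2002], its extensions to product spaces [Jendrej et al., 2015], and edge-isoperimetric stability on biased cubes [Ellis et al., 2019]. The lender's rule is far from optimal in that sense: its total influence is about $\ln 2$, against $1/2$ for a balanced single-feature rule. Ellis et al. [2016] prove closeness to a product set from a different hypothesis, near equality in the Loomis–Whitney inequality, with constants that depend on the dimension.

The closest work is on the Kleitman–West problem, the edge-isoperimetric problem for Johnson graphs [Ahlswede and Katona, 1978; Harper, 1991]. Zeng [2026] recently determined its optimal value asymptotically for every fixed uniformity. In our notation, the dense part of that theorem amounts to $D\ge0$ for monotone classifiers that are invariant under permutations of the features. We assume no symmetry, and we determine the structure of near-optimal classifiers with the optimal error term.

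Several of our tools are borrowed. Sorting fibers is standard [Bourgain et al., 1992; Keller, 2011]. Harper and Zeng both express the boundary of a monotone set as a coordinate integral, and Zeng uses perturbations to reduce a distribution of slices to a few atoms, as we do in Lemma 2.7. Dividing a stability proof into a local and a global part goes back to Bianchi and Egnell [1991]. Christ [2017] and Dolbeault et al. [2022] connect the two parts by a continuous rearrangement.

## 2 Characterization of Low-Influence Classifiers

Profiles are drawn uniformly from $[0,1]^n$; finite datasets are treated in Corollary 2.10. We identify a classifier $v$ with its Borel set $S$ of accepted profiles, and write $|S|$ for measure. The distance between two sets is $|S\triangle T|$. As in Datta et al. [2015, Section 3],
$$\chi_i(S)=\int_0^1\!\int_{[0,1]^n}|v(\mathbf x_{-i},\tau)-v(\mathbf x)|\,d\mathbf x\,d\tau .$$
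We mostly use $I_i=\chi_i/2=\int h_i(1-h_i)$, where $h_i(\mathbf x_{-i})$ is the measure of the fiber of $S$ in direction $i$. We have
$$I_i(S)\le |S|(1-|S|)\le\sum_jI_j(S),\qquad |I_i(S)-I_i(T)|\le|S\triangle T|. \tag{1}$$
The middle inequality is that of Efron and Stein [1981]. It follows from the orthogonal decomposition $v=\sum_{F\subseteq[n]}v_F$, for which $\sum_jI_j=\sum_F|F|\,\|v_F\|_2^2$. Constants, including those in $O(\cdot)$, are absolute unless we say otherwise.

**Definition 2.1.** A *box* is a product $B=\prod_iB_i$ of Borel sets. A *checklist* is a box or the complement of a box, and it is a *majority checklist* if that box has measure at least $1/2$. A *balanced dictator* is a set of measure $1/2$ that depends on one feature. We write $d(S)$ for the distance from $S$ to the majority checklists, and $\eta(S)$ for its distance to the balanced dictators.

Clearly $d\le\eta$. A box of measure below $1/2$ can be enlarged to a box of measure $1/2$. Hence, for $T\in\{S,S^c\}$ and any box $B$,
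$$d(S)\le 2|T\triangle B|+\max\{0,\tfrac12-|T|\}. \tag{2}$$

**Definition 2.2.** Let $\varphi(x)=-\ln(1-x)$. For $|T|>0$ put
$$D_0(T)=\ln|T|+\sum_i\varphi\big(I_i(T)/|T|\big).$$
The *deficit* $D(S)$ is $D_0(T)$, where $T$ is the larger of $S$ and $S^c$.

For fixed $n$, the deficit is continuous in $S$. A box of measure $b$ with sides of measure $b_i$ has $I_i=b(1-b_i)$, so majority checklists have deficit zero. The following example limits how fast the deficit can grow as we move away from them.

**Example 2.3.** Let $n=2$ and $0<p\le q\le 1/10$. Accept if $x_2<p$, reject if $x_2>1-q$, and otherwise accept if $x_1<\theta$, where $\theta=(1/2-p)/(1-p-q)\in[1/2,5/9]$. Then $|S|=1/2$, and
$$1-\chi_1=\frac{1-4pq}{2(1-p-q)},\qquad 1-\chi_2=1-p-q+2pq .$$
Therefore $D\le-\ln(1-4pq)\le5pq$.

Whenever $x_1<\theta<x_1'$ and $x_2<p<x_2'<1-q$, exactly three points of $\{x_1,x_1'\}\times\{x_2,x_2'\}$ lie in $S$. Every box errs on at least one of the four. They range over disjoint rectangles of area at least $p/3$, so every box is at distance at least $p/3$ from $S$. Likewise, every box is at distance at least $q/3$ from $S^c$. Comparing $S$ with $[0,\theta]\times[0,1-q]$ and with $\{x_1<1/2\}$, we obtain
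$$p/3\le d\le 2p,\qquad q/3\le\eta\le4q,\qquad D\le45\,d\,\eta .$$

To prove a matching lower bound, we first study sets near a box. Every set $T$ has a nearest box. Indeed, $\int(2\cdot\mathbf 1_T-1)\prod_if_i(x_i)$ is weakly continuous on the weakly compact set of tuples $0\le f_i\le1$. It is linear in each $f_i$, so it attains its maximum at indicators.

**Lemma 2.4.** *Let $B=\prod B_i$ be a box nearest to $T$, of measure $b>0$. Put $\delta=|T\triangle B|$, $b_i=|B_i|$, $\rho_i=1/b_i-1$ and $R=\sum_i\rho_i$. If $\delta\le b(1-R)/100$, then $D_0(T)\ge(1-R)\delta/4$.*

*Proof.* Let $\nu_i$ be Lebesgue measure divided by $b_i$, and let $\nu=\prod\nu_i$. Thus $\nu_i(B_i)=1$ and $\nu_i(B_i^c)=\rho_i$. Expectations and variances below refer to the probability space $(B,\nu)$. Define the symmetric edge weight
$$e(X,Y)=\sum_i\iint\mathbf 1_X(\mathbf x)\mathbf 1_Y(\mathbf x_{-i},\tau)\,d\nu_i(\tau)\,d\nu(\mathbf x).$$
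With $a_i=1-I_i(T)/|T|$, we have $D_0(T)=\ln\nu(T)+\sum_i\ln(b_i/a_i)$. Applying $\ln x\ge1-1/x$ to each term gives
$$\nu(T)D_0(T)\ge e(T,T^c)+(1-R)\nu(T)-1. \tag{3}$$

Let $L_k$ be the set of profiles that fail exactly $k$ of the tests $x_i\in B_i$, and let $T_k=T\cap L_k$. Put $\delta_0=\nu(B\setminus T)$, $\delta_1=\nu(T_1)$ and $\delta_2=\sum_{k\ge2}\nu(T_k)$. These sum to $\delta/b\le(1-R)/100$. Let
$$\Gamma_{i,\tau}=\{\mathbf x\in B:(\mathbf x_{-i},\tau)\in T\}.$$
Since $B$ is nearest, $\nu(\Gamma_{i,\tau})\ge1/2$ for almost every $\tau\in B_i$, and $\nu(\Gamma_{i,\tau})\le1/2$ for almost every $\tau\notin B_i$. We bound four disjoint parts of $e(T,T^c)$.

*Within $L_0$.* Let $\ell=\sum_i(1-\nu(\Gamma_{i,x_i})-\delta_0)$ be the degree-one part of $\mathbf 1_{B\setminus T}$, and let $W=\mathbb E\ell^2\le\delta_0\le1/100$. The summands are independent, centered and bounded by $1/2$, so $\mathbb E\ell^4\le3W^2+W/4$. By Hölder's inequality,
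$$W^4=(\mathbb E\,\ell\mathbf 1_{B\setminus T})^4\le\delta_0^3(3W^2+W/4),$$
and hence $W\le\frac23\delta_0$. The orthogonal decomposition now gives
$$e(T_0,L_0\setminus T)\ge2\delta_0(1-\delta_0)-W\ge\tfrac54\delta_0 .$$

*From $L_0$ to $L_1$.* We have
$$e(T_0,L_1\setminus T)\ge e(T_0,L_1)-e(L_0,T_1)=R(1-\delta_0)-\delta_1 .$$

*Within $L_1$.* Define
$$N_i=\int_{B_i^c}\mathbf 1_{\Gamma_{i,\tau}}\,d\nu_i(\tau),\qquad N=\sum_iN_i,\qquad V=\sum_i\int_{B_i^c}\operatorname{Var}\mathbf 1_{\Gamma_{i,\tau}}\,d\nu_i(\tau).$$
Then $\mathbb EN=\delta_1$ and $V\ge\delta_1/2$. By Cauchy–Schwarz, $\operatorname{Var}N\le RV$. We count moves of the failing feature exactly, and apply Efron–Stein to the other features:
$$e(T_1,L_1\setminus T)\ge\sum_i\mathbb E\,N_i(\rho_i-N_i)+V .$$

*Between $L_1$ and $L_2$.* The two directions together contribute
$$e(T_1,L_2)+e(T_2,L_1)-2e(T_2,T_1).$$
The first term is $\sum_i(R-\rho_i)\mathbb EN_i$. For $\mathbf x$ failing exactly the tests $i$ and $j$, let $p_i(\mathbf x)=\nu_i\{\tau\in B_i:(\mathbf x_{-i},\tau)\in T\}$, and define $p_j$ likewise. The other two terms are the integral over $T_2$ of $2-2p_i-2p_j\ge-2p_ip_j$. By Fubini's theorem, the integral of $p_ip_j$ over all profiles failing exactly $i$ and $j$ is $\mathbb EN_iN_j$. So this part is at least
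$$\sum_i(R-\rho_i)\mathbb EN_i-\sum_{i\ne j}\mathbb EN_iN_j .$$

The last two parts sum to at least $V+R\delta_1-\mathbb EN^2\ge(1-R)V+R\delta_1-\delta_1^2$. Substituting all four parts and $\nu(T)=1-\delta_0+\delta_1+\delta_2$ into (3), we get
$$\nu(T)D_0(T)\ge\frac{\delta_0}4+(1-R)\Big(\frac{\delta_1}2+\delta_2\Big)-\delta_1^2\ge\frac{1-R}4\cdot\frac\delta b .$$
Finally, $\nu(T)\le1/b$. ∎

Lemma 2.4 says nothing near a balanced dictator, where $R$ is close to $1$. To handle that case, and sets far from all checklists, we condition on one feature. This requires an elementary inequality.

**Lemma 2.5.** *If $0<a\le b<1$ and $0\le\xi\le1$, then*
$$\frac{\varphi(\xi a)}{\varphi(a)}\ge\Big(1+\frac{(b-a)(1-\xi)}2\Big)\frac{\varphi(\xi b)}{\varphi(b)} .$$

*Proof.* The function $\varphi(x)/x=\int_0^1(1-px)^{-1}dp$ is an integral of log-convex functions. Its logarithm $\Lambda$ is therefore convex, and $\Lambda'(0)=1/2$. So the derivative of $\Lambda(x)-\Lambda(\xi x)$ is at least $(1-\xi)\Lambda'(x)\ge(1-\xi)/2$. Integrate from $a$ to $b$ and exponentiate. ∎

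A *split* is a triple $0\le y<\alpha<z\le1$ with $\alpha\ge1/2$. We associate with it the quantities
$$\beta=1-\alpha,\quad w=z-\alpha,\quad u=\alpha-y,\quad\theta=\frac u{u+w},\quad J=\theta(1-\theta)(z-y),\quad y^*=\max\{y,1-y\},$$
$$t=\frac\alpha w\ge1,\qquad s=\frac yu,\qquad m=\frac{y^*}u-1,\qquad\gamma=1-z+\min\Big\{1,\frac{2\alpha-1}u\Big\}.$$
A split arises when a set $S$ of measure $\alpha$ has conditional measure $z$ on $\{x_1\in U\}$ and $y$ on its complement. Then $|U|=\theta$, and $S$ is within $y+1-z$ of $\{x_1\in U\}$. Since $\gamma\ge(1-z)+(2\alpha-1)$, adjusting $U$ to have measure $1/2$ gives
$$\eta(S)\le2(y+\gamma). \tag{4}$$

We also use
$$g(x)=\frac1{\ln(1+1/x)}=\int_0^1x^{1-p}(1+x)^p\,dp,\qquad g(0)=0 .$$
The integral shows that $g$ is increasing, that $g''<0$ on $(0,\infty)$, and that $x\le g(x)\le x+1/2$. In particular $g$ is subadditive, and $g'\le2$ on $[1/2,\infty)$.

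**Lemma 2.6.** *Given a split with $\beta\ge\beta_0>0$, let $P,Q$ be sets of measures $z,y$ with the same features. Suppose that $J_j:=\theta I_j(P)+(1-\theta)I_j(Q)\le J$ for all $j$. Then*
$$\ln\alpha+\varphi(J/\alpha)+\sum_j\varphi(J_j/\alpha)\ \ge\ \frac{c(\beta_0)\,y\gamma+g(t)D(P)+g(m)D(Q)}{g(t+s)},$$
*where $c(\beta_0)>0$ depends only on $\beta_0$.*

A *down-set* is a set closed under decreasing coordinates. The next lemma shows that locally optimal down-sets split exactly.

**Lemma 2.7.** *Let $n\ge2$, and let $S$ be a down-set with $1/2\le|S|<1$, $D(S)\le1/100$ and $I_1=\max_jI_j$. Suppose that $S$ locally minimizes $D$ among down-sets of its measure. Then, up to a null set,*
$$S=([0,\theta]\times P)\cup((\theta,1]\times Q)$$
*for some $0<\theta<1$ and down-sets $Q\subseteq P$ with $|Q|<|P|$.*

Both lemmas are proved in the appendix. We can now establish the bound near all majority checklists.

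**Proposition 2.8.** *There are $c_1>0$ and $0<r\le1/10$ such that $d(S)\le r$ implies $D(S)\ge c_1d(S)\eta(S)$.*

*Proof.* We may assume that $\alpha=|S|\ge1/2$. We may also assume that $\eta>0$, since $\eta=0$ gives $D=0$ by continuity.

We first record a consequence of Lemma 2.4. Suppose that $|P|\ge0.999$, and that the nearest box is at distance $\delta$ from $P$. Then $\delta\le0.001$, $b\ge0.998$ and $R\le1/b-1$, so $\delta\le5D(P)$. If also every section of $P$ at a fixed $x_1$ has measure at least $1/2$, then $1-b_1\le2\delta$. By (1), in that case,
$$I_1(P)\le3\delta\le15D(P). \tag{5}$$

*Case 1: $\eta\le\eta_0$, for a small absolute constant $\eta_0$.* Say that $S$ is within $2\eta$ of a balanced dictator on feature 1. Let $U$ be the set of states $x_1$ whose section has measure at least $1/2$. Among sets that depend only on $x_1$, the set $\{x_1\in U\}$ is nearest to $S$.

Let $P$ and $Q$ be the restrictions of $S$ to $x_1\in U$ and $x_1\notin U$, with normalized measures. Each still has $n$ features. They define a split in which $y$, $1-z$, $\alpha-\frac12$ and $|\theta-\frac12|$ are $O(\eta)$. Consequently $J=\frac14+O(\eta)$, every $J_j$ is $O(\eta)$, and $t$, $m$ and $t+s$ are $1+O(\eta)$. Both $P$ and $Q^c$ satisfy (5); call their distances to the nearest boxes $\delta_P$ and $\delta_Q$.

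For $j\ge2$ we have $I_j(S)=J_j$. If $h_P,h_Q$ are the fiber measures in direction 1, then
$$\begin{aligned}I_1(S)&=\theta^2I_1(P)+(1-\theta)^2I_1(Q)+\theta(1-\theta)\int\big(h_P(1-h_Q)+h_Q(1-h_P)\big)\\&\ge\min\{\theta,1-\theta\}J_1+J .\end{aligned}$$
By convexity, $\varphi(I_1(S)/\alpha)\ge\varphi(J/\alpha)+(2-O(\eta))J_1$. On the other hand, $\varphi(J_1/\alpha)\le(2+O(\eta))J_1$. So $D(S)$ is at least the left side in Lemma 2.6, minus $O(\eta)J_1$.

By (5), $J_1\le15(D(P)+D(Q))$. For small $\eta_0$ this error is absorbed, and Lemma 2.6 with $\beta_0=1/4$ gives
$$y\gamma+\delta_P+\delta_Q=O(D(S)).$$
The boxes nearest to $P$ and $Q^c$ are also boxes in the original cube. Thus (2) gives $d\le2(y+\delta_P)$ and $d\le2(\gamma+\delta_Q)$. Together with (4), this yields
$$d\eta\le8y\gamma+2(\delta_P+\delta_Q)=O(D(S)).$$

*Case 2: $\eta>\eta_0$.* Some $T\in\{S,S^c\}$ is within $2r$ of a box of measure at least $1/2$. In the notation of Lemma 2.4, its nearest box $B$ has $\delta\le2r$ and $b\ge1/2-4r$.

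We claim that there is $\lambda>0$, depending only on $\eta_0$, such that $R\le1-\lambda$ once $r$ is small enough. Otherwise there is a sequence of examples with $r\to0$ and $\liminf R\ge1$. Along it,
$$2+o(1)\ge\frac1b=\prod_i(1+\rho_i)\ge1+R+\tfrac12R\big(R-\max_i\rho_i\big).$$
This forces $R\to1$, $b\to1/2$ and $\min_ib_i\to1/2$. Then $B$ is within $o(1)$ of a balanced dictator, contradicting $\eta>\eta_0$.

For small $r$, Lemma 2.4 therefore gives $D_0(T)\ge\lambda\delta/4$. If $|T|\ge1/2$, then $d\le2\delta$ and we are done.

Otherwise $|T|=\beta:=1-\alpha\in[1/2-2r,1/2)$. Since $\rho_j\le1-\lambda$, we have $I_j\le b(1-b_j)+\delta\le1/4-\lambda/8+O(r)$. Hence $\xi_j:=I_j/(\alpha\beta)\le1-\lambda/4$ for small $r$. Apply Lemma 2.5 to $\beta\le\alpha$ and $\xi_j$, and sum over $j$:
$$1+\frac{D(S)}{\varphi(\beta)}\ge\Big(1+\frac{\lambda(\alpha-\beta)}8\Big)\Big(1+\frac{D_0(T)}{\varphi(\alpha)}\Big).$$
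So $\delta+(\alpha-\beta)=O(D(S))$, and (2) gives $d=O(D(S))$. ∎

It remains to exclude sets of small deficit that are far from every majority checklist.

**Theorem 2.9.** *There is an absolute constant $c>0$ such that, for every $n$ and every classifier $S\subseteq[0,1]^n$,*
$$D(S)\ge c\,d(S)\,\eta(S).$$

*Proof.* Take $c_1,r$ from Proposition 2.8 and $c_2=c(r)$ from Lemma 2.6. Put
$$\kappa=r/4,\qquad\varepsilon=\min\{c_1\kappa^2,\ c_2\kappa^3/10,\ 1/100\}.$$
It suffices to show that $d(S)\ge r$ implies $D(S)\ge\varepsilon$. Since $\eta\ge d$, Proposition 2.8 already gives
$$\kappa\le d(S)\le r\ \Longrightarrow\ D(S)\ge\varepsilon. \tag{6}$$

**Down-sets.** We use induction on $n$. For $n=1$ we always have $d=0$. Suppose that the claim holds for $n-1$ and fails for $n$.

The down-sets form a compact family under $|S\triangle T|$, by Helly's selection theorem. Choose $S$ minimizing $D$ among those with $d\ge r$, so that $D(S)<\varepsilon$. Complementing, reflecting and relabeling if necessary, we may assume that $\alpha=|S|\ge1/2$ and that $I_1$ is the largest influence. The whole cube is a box, so $1-\alpha\ge r$.

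By (6), $d(S)>r$. Hence $S$ is a local minimizer, and Lemma 2.7 provides $\theta$, $P$ and $Q$. In the resulting split $I_1(S)=J$, and $I_j(S)=J_j\le J$ for $j\ge2$. Lemma 2.6 gives
$$g(t+s)D(S)\ge c_2y\gamma+g(t)D(P)+g(m)D(Q). \tag{7}$$
We obtain a contradiction by showing that the right side is at least $\varepsilon g(t+s)$.

Call a set *far* if it has $d\ge\kappa$. By induction and Proposition 2.8, $P$ and $Q$ have nonnegative deficit, and each has deficit at least $\varepsilon$ if it is far. Comparing $S$ with $[0,1]\times P$ and $[0,1]\times Q$ gives
$$4\kappa<d(S)\le\min\{w+d(P),\ u+d(Q)\}. \tag{8}$$
By (4), $y$ and $\gamma$ cannot both be less than $\kappa$.

*Case 1: $y<\kappa\le\gamma$.* We claim that $P$ is far. If $P$ were within $\kappa$ of a box $B$, then $S$ would be within $\kappa$ of $[0,\theta]\times B$, and (2) would give $d(S)\le2\kappa$. If $P^c$ were within $\kappa$ of a box of measure at least $1/2$, then $w\le\kappa$, contrary to (8).

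Next, $u\ge1/4$, so $s\le4y$ and $g(t+s)\le g(t)+8y$. The right side of (7) is therefore at least $c_2\kappa y+\varepsilon g(t)\ge\varepsilon g(t+s)$.

*Case 2: $\gamma<\kappa\le y$.* Here $1-z$ and $2\alpha-1$ are below $\kappa$, and we claim that $Q$ is far. If $Q^c$ were within $\kappa$ of a box $B$, then $S^c$ would be within $\kappa$ of $(\theta,1]\times B$, and (2) would give $d(S)\le3\kappa$. If $Q$ were within $\kappa$ of a box of measure at least $1/2$, then $u\le2\kappa$, contrary to (8).

Since $\gamma<1$, we have $2\alpha-1<u$, and so $y<\beta\le1/2$. Hence $m=\beta/u\ge1/2$. Using $w\ge1/4$,
$$t+s-m=\frac{(2\alpha-1)+(1-z)}w+\frac{2\alpha-1}u\le5\gamma .$$
Thus $g(t+s)\le g(m)+10\gamma$. The right side of (7) is at least $c_2\kappa\gamma+\varepsilon g(m)\ge\varepsilon g(t+s)$.

*Case 3: $y,\gamma\ge\kappa$.* If $P$ is not far, then (8) gives $w\ge\kappa$, so $t\le1/\kappa$. Whether or not $P$ is far, it follows that $g(t)D(P)\ge\varepsilon(t-1/\kappa)$. Similarly, $g(m)D(Q)\ge\varepsilon(m-1/\kappa)$. Since $m\ge s-1$, the right side of (7) is at least
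$$c_2\kappa^2+\varepsilon(t+s-1-2/\kappa)\ge\varepsilon(t+s+\tfrac12)\ge\varepsilon g(t+s).$$

**Arbitrary sets.** Fix a direction $i$ and $\tau\in[0,1]$. Replace each fiber $E$ in that direction by
$$E^\tau=\big[0,|E\cap[0,\tau]|\big)\cup\big(E\cap(\tau,1]\big).$$
This preserves the measure of the set and $I_i$. It increases no other influence, because $|E^\tau\triangle F^\tau|\le|E\triangle F|$. It is continuous in $\tau$, because $|E^\tau\triangle E^{\tau'}|\le2|\tau-\tau'|$.

Let $\tau$ run from 0 to 1 in each direction in turn. Fully sorting one direction preserves monotonicity in the earlier ones. We thus obtain a continuous path from $S$ to a down-set, along which the deficit never exceeds $D(S)$.

Suppose that $D(S)<\varepsilon$. Then the final down-set has $d<r$, and by (6) no set on the path has $d=r$. Hence $d(S)<r$. ∎

A finite dataset on $A=\prod A_i$ with product weights fits our model: we represent each state by an interval whose length is its weight. For uniform weights, our $\chi_i$ is the count of Datta et al. divided by $|A||A_i|$.

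**Corollary 2.10.** *Every binary classifier on such a dataset agrees with a checklist on $A$ outside a set of weight*
$$O\Big(\min\Big\{\sqrt D,\ \frac D{1-2\max_i\chi_i}\Big\}\Big),$$
*where the second term is omitted if its denominator vanishes.*

*Proof.* A balanced dictator has an influence of $1/2$, so (1) gives
$$\eta\ge(1-2\max_i\chi_i)/4. \tag{9}$$
Together with $\eta\ge d$, Theorem 2.9 yields the stated bound on $d$. Given a box near one of the classes, replace each side in turn by an optimal side for the current other sides. The new side can be taken to be a union of state intervals, and the distance does not increase. ∎

## 3 Case Study: Minimizing the Largest Influence

We return to the regulator who imposes the same cap on all features. A box of measure $\alpha$ with equal sides has all influences equal to
$$\mu_n(\alpha)=2\alpha(1-\alpha^{1/n}).$$

**Theorem 3.1.** *Let $n\ge2$, and let the larger class of $S$ have measure $\alpha$. Then $\max_i\chi_i\ge\mu_n(\alpha)$. If $\max_i\chi_i\le\mu_n(\alpha)+\epsilon/n$, then $d(S)=O(\epsilon)$.*

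*Proof.* We have
$$D=\sum_i\Big(\varphi\big(\tfrac{\chi_i}{2\alpha}\big)-\varphi\big(\tfrac{\mu_n(\alpha)}{2\alpha}\big)\Big),$$
so the first claim follows from $D\ge0$. For the second, $\varphi'\le2$ on $[0,1/2]$ gives $D\le2\epsilon$. We may assume that $\epsilon\le0.1$. Since $\mu_n(\alpha)\le\mu_2(1/2)<0.3$, inequality (9) gives $\eta\ge0.075$. Now apply Theorem 2.9. ∎

Thus every balanced rule that comes within a factor $1+\epsilon$ of the best possible cap agrees with a checklist on all but an $O(\epsilon)$ fraction of applicants.

The theorem also applies to set systems. The Johnson graph $J(q,n)$ has the $n$-subsets of $[q]$ as vertices, with two subsets adjacent if they share $n-1$ elements.

**Corollary 3.2.** *Let $q>n\ge2$, and let $\mathcal F\subseteq\binom{[q]}n$ have density $\alpha\ge1/2$. Let $p$ be the fraction of edges of $J(q,n)$ with exactly one end in $\mathcal F$. Then $p\ge\mu_n(\alpha)-4n/q$. If $p\le\mu_n(\alpha)+\epsilon/n$ with $\epsilon\ge0$, then for some $K\subseteq[q]$, either $\mathcal F$ or its complement differs from $\binom Kn$ in $O(\epsilon+n^2/q)\binom qn$ sets.*

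*Proof.* Accept a profile in $[q]^n$ if its entries are distinct and form a member of $\mathcal F$. The larger class has measure $\alpha'$ with $|\alpha'-\alpha|\le n^2/q$. Since $|\mu_n'|\le2/n$ on $[1/2,1]$, we have $|\mu_n(\alpha')-\mu_n(\alpha)|\le2n/q$.

If $\mathbf x_{-i}$ has a repeated entry, redrawing feature $i$ changes nothing. Otherwise, except with probability $2n/q$, it produces a uniformly random edge of $J(q,n)$. Hence $\chi_i\le p+2n/q$, and Theorem 3.1 proves the first claim.

For the second claim, use Theorem 3.1 and the rounding in Corollary 2.10. One class is within $\delta=O(\epsilon+n^2/q)$ of a box $B\subseteq[q]^n$ of measure at least $1/2-2\delta$. We may assume that $\delta$ is small. The class is symmetric, so $|B\triangle\pi B|\le2\delta$ for every permutation $\pi$, where $\pi B=\prod_iB_{\pi(i)}$. Therefore
$$1-O(\delta)\le\frac{|B\cap\pi B|}{|B|}\le\exp\Big(-\sum_i|B_i\setminus B_{\pi(i)}|\Big).$$
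Taking logarithms and averaging over $\pi$ gives $\frac1n\sum_{i,j}|B_i\triangle B_j|=O(\delta)$. So some $K=B_j$ satisfies $|B\triangle K^n|\le\sum_i|B_i\triangle K|=O(\delta)$. Restricting to profiles with distinct entries completes the proof. ∎

For fixed $n$, the first claim is the dense bound of Zeng [2026]. The second adds stability, and both allow any uniformity $n=o(\sqrt q)$.

## 4 Extensions of the Characterization

### 4.1 Excess Influence

The deficit has an interpretation that involves no formula. Define the *excess influence* $\operatorname{ex}(S)$ as the supremum of $\sum_i(\chi_i(S)-\chi_i(S'))$ over all $S'$ with $|S'|=|S|$ and $\chi_i(S')\le\chi_i(S)$ for every $i$.

**Proposition 4.1.** *We have $D(S)/2\le\operatorname{ex}(S)\le2D(S)$. In particular, up to null sets, the classifiers whose influence vectors are Pareto minimal at their acceptance rate are exactly the majority checklists.*

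*Proof.* Let $\alpha$ be the measure of the larger class. Since $1\le\varphi'\le2$ on $[0,1/2]$, every competitor $S'$ satisfies
$$\alpha\big(D(S)-D(S')\big)\le\sum_i\big(\chi_i(S)-\chi_i(S')\big)\le2\alpha\big(D(S)-D(S')\big).$$
The upper bound follows from $D(S')\ge0$. For the lower bound, $D(S)\ge0$ allows us to choose $b_i\in[1-\chi_i/(2\alpha),1]$ with $\prod b_i=\alpha$. A box with these sides, or its complement, is a competitor of deficit zero. The last statement follows from Theorem 2.9. ∎

### 4.2 Attainable Influence Vectors

**Proposition 4.2.** *Let $1/2\le\alpha\le1$. A vector $(\zeta_1,\dots,\zeta_n)$ is the influence vector of a set of measure $\alpha$ if and only if*
$$0\le\zeta_i\le2\alpha(1-\alpha)\ \text{ for all }i,\qquad\prod_i\Big(1-\frac{\zeta_i}{2\alpha}\Big)\le\alpha .$$

*Proof.* Necessity follows from (1) and Theorem 2.9. For sufficiency, start as above from a box of measure $\alpha$ with $\chi_i\le\zeta_i$, and raise the influences one at a time.

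Given the current set $T$, identify the state space of feature $i$ with $[0,1]\times[0,1]^{n-1}$ by a measure isomorphism. Accept $((x_i,\mathbf p),\mathbf x_{-i})$ if $(x_i,\ \mathbf x_{-i}+\tau\mathbf p\bmod1)\in T$. Each section at a fixed state of feature $i$ is a translate of the corresponding section of $T$. So the measure and the other influences are unchanged.

The influence of $i$ is continuous in $\tau$, and has its old value at $\tau=0$. At $\tau=1$ every fiber in direction $i$ has measure $\alpha$, so the influence is $2\alpha(1-\alpha)$. Some $\tau$ therefore gives $\zeta_i$. ∎

## 5 Conclusions and Future Work

When influences are nearly minimal, these $n$ numbers and the acceptance rate reveal the form of a black-box classifier: it is close to a checklist. An audit that pushes all influences toward their minimum therefore favors rules in which a single state of a single feature settles the outcome.

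Example 2.3 shows that the form of our bound cannot be improved, but we have not computed the constant $c$. A practical certificate would need an explicit value. Our results also require independent features and labels on all profiles. On a partial dataset every influence can vanish for lack of neighboring profiles, so any extension must assume something about the sample. Finally, we do not know which classifiers are Pareto minimal when there are three or more labels.

## Appendix

### A Proof of Lemma 2.6

We have $J=\theta w=(1-\theta)u$ and $1/J=1/w+1/u$. Since $1/\varphi(x)=g(1/x-1)$,
$$\frac1{\varphi(J/\alpha)}=g(t+s),\qquad\frac1{\varphi(w/z)}=g(t),\qquad\frac1{\varphi(u/y^*)}=g(m).$$
Moreover $J/\alpha\le w/z$, because $\theta z\le\alpha$. Likewise $J/\alpha\le u/y^*$, because $(1-\theta)y\le\alpha$ and $(1-\theta)(1-y)\le\beta\le\alpha$.

Write $J_j=J(\xi_j+\xi_j')$, where $\xi_j=I_j(P)/w$ and $\xi_j'=I_j(Q)/u$. By hypothesis both lie in $[0,1]$. Superadditivity of $\varphi$ and Lemma 2.5 give
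$$g(t+s)\,\varphi(J_j/\alpha)\ge g(t)\,\varphi\big(I_j(P)/z\big)+g(m)\,\varphi\big(I_j(Q)/y^*\big).$$
Put $L=\ln(1/\alpha)=\varphi(\beta)$, and note that $1+g(t)\ln(1/z)=Lg(t)$. Summing over $j$ proves the lemma with $c(\beta_0)y\gamma$ replaced by
$$\sigma=g(m)\ln(1/y^*)-L\big(g(t+s)-g(t)\big).$$
It remains to bound $\sigma$ from below.

*Suppose that $y\ge1/2$.* Then $m=s-1$ and $\ln(1/y)=L+1/g(s)$. Subadditivity, concavity and $t\ge1$ give
$$g(t+s)-g(t)-g(s-1)\le g(t+1)-g(t)\le g(2)-g(1).$$
Concavity also gives $g(s-1)/g(s)\ge(s-1)/s=2-\alpha/y\ge2\beta$. Finally, $L\le2\beta\ln2$ and $(g(2)-g(1))\ln2<3/4$. Hence
$$\sigma\ge\frac{g(s-1)}{g(s)}-L\big(g(2)-g(1)\big)\ge\frac\beta2 .$$
This suffices, since $y\gamma\le2$.

*Suppose that $y<1/2$.* Then $m=\beta/u$ and $\ln(1/y^*)=\varphi(\alpha)-1/g(m)$. Put
$$t_0=\frac\alpha\beta,\qquad\xi=\frac u{\alpha(\beta+u)}\in(0,1].$$
Direct substitution gives $Lg(t_0)=1$, $g(m)=1/\varphi(\alpha\xi)$ and $g(t_0+s)=1/\varphi(\beta\xi)$. Therefore
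$$\sigma=\Big[\frac{\varphi(\alpha)}{\varphi(\alpha\xi)}-\frac{\varphi(\beta)}{\varphi(\beta\xi)}\Big]+L\int_{t_0}^t\!\int_0^s-g''(a+b)\,db\,da .$$
By Lemma 2.5 and $\varphi(\beta\xi)\le\xi\varphi(\beta)$, the bracket is at least
$$\frac{(\alpha-\beta)(1-\xi)}{2\xi}=\frac\beta2\cdot y\cdot\frac{2\alpha-1}u .$$
For the integral, note that $t-t_0=\alpha(1-z)/(w\beta)\ge1-z$, that $s\ge y$, and that $L\ge\beta_0$. The function $-g''$ has a positive minimum on $[1,1/\beta_0+2]$. So the second term is at least $y(1-z)$ times a positive constant depending only on $\beta_0$. Adding the two bounds gives $\sigma\ge c(\beta_0)y\gamma$. ∎

### B Proof of Lemma 2.7

Let $\alpha=|S|$. Up to a null set, $S=\{x_1<h(\mathbf x_{-1})\}$ with $h$ nonincreasing. Put $M_j=\alpha-I_j=\int h_j^2$. All fibers are initial intervals, so $M_j=\int_S2x_j$. In $L^2([0,1]^{n-1})$ we thus have
$$M_1=\|h\|^2,\qquad I_j=\langle h,1-2x_j\rangle\quad(j\ge2),\qquad D=(n+1)\ln\alpha-\sum_j\ln M_j .$$
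Also $M_j\ge M_1\ge\alpha^2\ge1/4$, and $I_1>0$ by (1).

Call $k=\psi\circ h$ *admissible* if $\psi$ is Lipschitz, $\psi(0)=\psi(1)=0$ and $\int k=0$. For small $|\tau|$, the function $h+\tau k$ then defines a down-set of measure $\alpha$. Put $k_j=\langle k,1-2x_j\rangle$ for $j\ge2$. The second derivative of $\sum_j\ln M_j$ at $\tau=0$ is
$$\frac{2\|k\|^2}{M_1}-\frac{4\langle h,k\rangle^2}{M_1^2}-\sum_{j\ge2}\frac{k_j^2}{M_j^2},$$
and local minimality makes it nonpositive. Hence
$$2M_1\|k\|^2-4\langle h,k\rangle^2\le\sum_{j\ge2}k_j^2\le\tfrac13\|k\|^2. \tag{10}$$
The last step is Bessel's inequality, since the functions $1-2x_j$ are orthogonal with squared norm $1/3$.

Suppose that the law of $h$ has three support points in $(0,1)$. A combination of three disjoint bump functions then gives an admissible $k\ne0$ with $\langle h,k\rangle=0$. This contradicts (10), as $2M_1\ge1/2$. So, outside a null set, $h$ takes at most two values in $(0,1)$. It takes at least one, because $I_1>0$.

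Suppose that it takes two. Obtain $\bar h$ by replacing $h$ on $\{0<h<1\}$ with its mean there. Then $\bar h$ is nonincreasing, and $k=h-\bar h$ is admissible and orthogonal to $\bar h$. Put
$$K=\|k\|^2>0,\qquad V=\operatorname{Var}\bar h,\qquad\Sigma=\sum_{j\ge2}I_j .$$
We have $\langle h,k\rangle=K$ and $M_1=\alpha^2+V+K$, so
$$2M_1-4K=2\alpha(2\alpha-1)+2I_1+4V\ge2I_1+4V .$$
By (10), $2M_1-4K\le1/3$. It follows that $I_1\le1/6$ and $K\ge1/12+V$.

Each $k_j$ is the difference of the nonnegative numbers $I_j$ and $\langle\bar h,1-2x_j\rangle$. Bessel's inequality and $I_j\le I_1$ therefore give $\sum_jk_j^2\le I_1\Sigma+V/3$. By the first inequality in (10),
$$I_1\Sigma\ge K(2I_1+4V)-V/3\ge2KI_1+4V^2\ge I_1(2K+24V^2).$$
Consequently,
$$\Sigma\ge2K+24V^2\ge\tfrac32(K+V)+\tfrac1{24}-V+24V^2\ge\tfrac32(K+V)+\tfrac1{32}. \tag{11}$$

On the other hand, the tangent at $x=1/3$ shows that $\ln(1+x)\le0.04+\frac34x$. Since $D\le0.01$,
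$$\Sigma\le\alpha\sum_{j\ge2}\varphi(I_j/\alpha)=\alpha D+\alpha\ln\Big(1+\frac{K+V}{\alpha^2}\Big)\le\frac\alpha{20}+\frac{3(K+V)}{4\alpha}.$$
As $K+V\ge1/12$, the last expression decreases in $\alpha\in[1/2,1]$. It is thus at most $\frac1{40}+\frac32(K+V)$, contradicting (11).

So $h$ takes a single value $\theta$ in $(0,1)$, and the lemma holds with $P=\{h>0\}$ and $Q=\{h=1\}$. ∎
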